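# The Minimal Sample Size for Density Estimation of Multidimensional Diffusions under Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in $\mathbb R^d$, $d\ge2$, with unknown coefficients is observed $n$ times in $[0,T]$, and each instant may depend on the previous observations. We determine how large $n$ must be to estimate the invariant density at a point as accurately as from the whole trajectory. The known results, which concern regular grids, ask for $T^{1+c}$ observations with $c>0$. For $d\ge3$ we show that order $T$ is necessary and sufficient. For $d=2$ we find the minimax risk over all sequential designs and estimators, with its exact constant. It has a sharp threshold at an explicit multiple $n^*$ of $T\log T\log\log T$. Above $n^*$ discretization costs nothing asymptotically, and below it the risk is multiplied by $n^*/n$.

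## 1 Introduction

Let $(X_t)$ be a stationary solution in $\mathbb R^d$, $d\ge 2$, of

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad a=\sigma\sigma^\top, \tag{1}$$

where $b$ and $\sigma$ are unknown. Its marginal density $f$ has smoothness $s$ and is to be estimated at a given point, which we take as the origin. From the whole trajectory one can compute

$$\hat f_T=\frac1T\int_0^TK_h(X_t)\,dt,\qquad K_h=h^{-d}K(\cdot/h). \tag{2}$$

Here $K$ is a bounded kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Up to a dilation, this includes linear wavelet estimators. The quadratic risk of (2) has order $T^{-1}\log T$ for $d=2$ and $T^{-2s/(2s+d-2)}$ for $d\geq3$. These rates are minimax (see [DR], [AG1]).

Leblanc [Le] asked for the smallest number of observations that preserves the continuous time accuracy. For scalar processes and the $L_2$ loss, she showed that $T^{1+1/(2s')}$ regular or uniformly distributed instants suffice, where $s'$ is a Besov smoothness index. She also suggested that irregular deterministic instants would do no better. Kernel estimators are studied in [Bo] and [Bl].

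For scalar diffusions on a regular grid, Amorino and Gloter [AG3] proved that the size $T^{1+1/(2s)}$ cannot be reduced. For $d\ge2$ they recover the continuous time rate on a regular grid [AG2] when

$$n\gtrsim (T/\log T)^{1+1/s}\quad(d=2),\qquad n\gtrsim T^{1+2/(2s+d-2)}\quad(d\ge3).$$

For smaller $n$ they obtain $n^{-2s/(2s+d)}$, the rate for independent data.

In these works the instants do not depend on the position of the process. We consider Leblanc's question over the following larger class.

- **Sequential design**: instants $0\le t_1\le\dots\le t_n\le T$ such that $t_{i+1}$ is a measurable function of $X_{t_1},\dots,X_{t_i}$ and of a random seed independent of $X$.

This contains all deterministic designs and all random designs independent of $X$. Nothing is seen between two observations, so hitting times are not available.

Our estimator starts from the discretization of (2) on the grid $h^2\mathbb Z$, with $h=2^{-j_0}$. The block $[m,m+1)$ contributes

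$$\bar Y_m=h^2\sum_{t\in h^2\mathbb Z\cap[m,m+1)}K_h(X_t).$$

Most terms vanish, and we try to skip them. Choose a function $\delta_0:\mathbb R^d\to(0,1]$ that is small near the origin, and put $\delta_k=2^{-k}\delta_0$. The *tracker of level $k$* first observes $X_m$. After seeing the value $x$ at time $t$, it next observes at $t+h^2\lceil\delta_k(x)/h^2\rceil$, as long as this is less than $m+1$. Let $Y_{m,k}$ be the sum $\bar Y_m$ restricted to the instants it visits. For an integer $S$ and $\varepsilon\in(0,1)$, set $S_0=S$, $S_k=\lceil\varepsilon S4^{-k}\rceil$ for $k\ge1$, and

$$\tilde f=\frac1S\sum_{m=1}^SY_{m,0}+\sum_{k=1}^{2j_0}\frac1{S_k}\sum_{m=1}^{S_k}(Y_{m,k}-Y_{m,k-1}). \tag{3}$$

Running the required trackers in parallel is a sequential design. Level $2j_0$ skips nothing, so stationarity gives $\mathbb E\tilde f=\int K_hf$.

We prove that (3) is rate optimal for $d\ge3$, where the minimal sample size has order $T$. For $d=2$ it is asymptotically minimax, constant included, and it needs

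$$\frac{2\pi}{s}\,f(0)\sqrt{\det a(0)}\;\,T\log T\,\log\log T$$

observations to match the continuous record.

Several ingredients have a history. Steps that shrink near a target occur in the walk on spheres [Mu] and in adaptive Euler schemes [NSS]. The telescoping correction in (3) is the multilevel idea of Heinrich [He] and Giles [Gi]. Javeed and Hooker [JH] choose observation times sequentially to maximize the Fisher information in parametric diffusion models. The main new step here is the lower bound in the plane. It shows that, under any sequential design, almost all steps are uninformative to a precise degree.

Sections 2 and 3 contain the assumptions and examples. The results are stated in Section 4 and proved in Section 5. Standard estimates are collected in the Appendix.

## 2 Assumptions

Fix $s\ge2$, $\mu>0$ and $A\ge1$. Write $P_t$ for the transition kernel and $p_t$ for its density. The class $\mathcal D$ consists of the stationary solutions of (1) that satisfy the following conditions.

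**C1**: $b$ and $\sigma$ are $A$-Lipschitz, $|b(0)|\le A$, and $A^{-1}I\le a\le AI$.

**C2**: $\beta(t):=\int\|P_t(x,\cdot)-f\|_{TV}\,f(x)\,dx\le Ae^{-t/A}$ for all $t\geq 0$.

**C3**: the Hölder norm of order $s$ of $f$ on the unit ball is at most $A$, and

$$\mu_X:=f(0)\sqrt{\det a(0)}\ge\mu .$$

The number $\mu_X$ is invariant under linear changes of coordinates. So is the relative error, which we use to define the minimax risk:

$$R(n,T)=\inf\ \sup_{X\in\mathcal D}\ \mathbb E\Big(\frac{\hat f}{f(0)}-1\Big)^2 .$$

The infimum runs over all sequential designs and all estimators based on them. We write $R(\infty,T)$ when the whole trajectory is observed. On $\mathcal D$ the value $f(0)$ is bounded above and below, so relative and absolute errors have the same order.

## 3 Examples

Under **C1**, geometric $\beta$-mixing holds when $x\cdot b(x)\le-c|x|$ outside a ball [Ve]. Reversibility is not required.

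If $\sigma=I$ and $b=\nabla V$, then $f$ is proportional to $e^{2V}$, and **C3** is a local condition on $V$. The planar process $dX_t=-\theta X_tdt+dW_t$ has $\mu_X=\theta/\pi$. Our lower bounds use only gradient perturbations of Ornstein–Uhlenbeck processes. They therefore remain valid when $\sigma$ is known and $X$ is known to be reversible.

## 4 Main Results

We suppose $A\ge A_0(d,s,\mu)$, which is needed only for the lower bounds.

**Theorem 1** *Let $d=2$. As $n\wedge T\to\infty$,*

$$R(n,T)\sim\max\Big\{\frac{\log T}{\pi s\mu\,T},\ \frac{2(\log n)^2\log\log n}{s^2\,n}\Big\},\qquad R(\infty,T)\sim\frac{\log T}{\pi s\mu\,T}.$$

*In particular, let*

$$n^*(T)=\frac{2\pi\mu}{s}\,T\log T\log\log T .$$

*If $n/n^*(T)\to\theta\in(0,\infty]$, then $R(n,T)/R(\infty,T)\to\max(1,1/\theta)$.*

**Theorem 2** *Let $d\ge3$. For $n\wedge T$ large,*

$$R(n,T)\asymp(n\wedge T)^{-2s/(2s+d-2)},\qquad R(\infty,T)\asymp T^{-2s/(2s+d-2)}.$$

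*Thus the continuous time rate is attained if and only if $n\gtrsim T$.*

**Remark 1.** When $T\ge n$, both rates are polynomially faster than $n^{-2s/(2s+d)}$. So $n$ well timed observations of one trajectory are worth much more than $n$ independent draws from $f$. In the plane, the constant $2/s^2$ does not involve the diffusion at all.

**Remark 2.** The threshold can be understood as follows. Take $a=I$, and let $J\sim\log T/(2s)$ be the logarithmic range of the relevant scales. A step of duration $|x|^2/(2\lambda)$ from $x$ carries information about $1/(2\lambda)$. It misses an approach to the origin with probability about $e^{-\lambda}$. To follow the process across $J$ scales, $\lambda$ must be at least about $\log J$. Once $\lambda$ is slightly larger than this, almost nothing is missed.

**Remark 3.** For $d\geq 3$, one design can serve infinitely many points. Let $E$ be a compact subset of $\{|x|\le1/2\}$ such that $\operatorname{dist}(x,E)^{-p}$ is locally integrable for some $p>2$. A smooth submanifold of codimension three is an example. Replace $|x|$ by $\operatorname{dist}(x,E)$ and $5/2$ by $p$ in (4) below. The same proof then gives the upper bound of Theorem 2 for the absolute error, uniformly over the points of $E$.

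We do not treat the scalar case, losses integrated over open sets, or designs that can go back in time.

## 5 Proofs

The constants $c,C$ depend only on $d,s,\mu,A,K$, and $C_\varepsilon$ may also depend on $\varepsilon$. For fixed $\varepsilon$, all $o(1)$ terms are uniform over the class and the designs. Both theorems follow from two propositions.

**Proposition 1** *Let $d=2$ and $0<\varepsilon<1/12$. For $n\wedge T$ large, there are a sequential design and an estimator such that, for every $X\in\mathcal D$,*

$$\mathbb E\Big(\frac{\hat f}{f(0)}-1\Big)^2\le(1+C\varepsilon)\max\Big\{\frac{\log T}{\pi s\mu_XT},\ \frac{2(\log n)^2\log\log n}{s^2n}\Big\}.$$

*For $d\ge3$, $R(n,T)\le C(n\wedge T)^{-2s/(2s+d-2)}$.*

**Proposition 2** *For $d=2$,*

$$R(\infty,T)\ge(1-o(1))\frac{\log T}{\pi s\mu T},\qquad \inf_TR(n,T)\ge(1-o(1))\frac{2(\log n)^2\log\log n}{s^2n}.$$

*For $d\ge3$ and large $n,T$, we have $R(\infty,T)\ge cT^{-2s/(2s+d-2)}$ and $\inf_TR(n,T)\ge cn^{-2s/(2s+d-2)}$.*

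■ **Proofs of Theorems 1 and 2:** Combine the propositions with $R(n,T)\ge R(\infty,T)$ and $\mu_X\ge\mu$, and let $\varepsilon\to0$. ■

### 5.1 Upper bounds

Discarding time or observations, we may assume that $T\le n\le T\log^2T$ if $d=2$, and that $n=T$ if $d\ge3$. This does not change the asymptotic value of the claimed bounds.

Choose $j_0$ with $2^{j_0}\le n^{1/(2s+d-2)}<2^{j_0+1}$. Put $h=2^{-j_0}$ and $J=\log(1/h)$, so that $h^{-2}\le\sqrt n$. Define

$$\begin{aligned}
d=2:&\quad \rho(x)=(|x|\vee h)\wedge J^{-1/4},&&\delta_0=\frac{\rho^2}{2\lambda},\quad\lambda=\frac{1+\varepsilon}{1-6\varepsilon}\log J,&&\Gamma=J;\\
d\ge3:&\quad\rho(x)=(|x|\vee h)\wedge1,&&\delta_0=\rho^{5/2},&&\Gamma=h^{2-d}.
\end{aligned}\tag{4}$$

For $d=2$ we assume for now that $\|a(0)-I\|\le\varepsilon$. A pilot sample will provide this normalization.

Let $N_{m,k}$ be the number of observations made by tracker $k$ in block $m$. Let $Z_{m,k}$ be the sum of $h^2|K_h(X_t)|$ over the grid points that it skips. Then $|Y_{m,k}-\bar Y_m|\le Z_{m,k}$. For a variable attached to block $m$, write

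$$\bar{\mathbb E}[\cdot]=\sup_x\mathbb E[\,\cdot\mid X_{m-1}=x].$$

Under this conditioning, the density of $X_t$ is bounded by $C$ for all $t\geq m$, by (16).

**Lemma 1** *If $d=2$, then $\mathbb EN_{m,k}\le(1+o(1))\,2^k\,4\pi f(0)\lambda J$ uniformly in $k$, and $\bar{\mathbb E}N_{m,k}\le C2^k\lambda J$. If $d\ge3$, then $\bar{\mathbb E}N_{m,k}\le C2^k$.*

**Lemma 2** *We have $\bar{\mathbb E}Z_{m,k}^2\le\Gamma\eta_k$, where $\eta_k=C_\varepsilon J^{-\varepsilon2^k}$ if $d=2$ and $\eta_k=C\exp(-c2^k)$ if $d\ge3$.*

**Lemma 3** *The variance of $S^{-1}\sum_{m=1}^S\bar Y_m$ is at most $C\Gamma/S$. If $d=2$, it equals*

$$(1+o(1))\,f(0)^2\,\frac{2J}{\pi\mu_XS}.$$

■ **Proof of Lemma 1:** Write $\delta=\delta_k$. It is a multiple of $\rho^p$, with $p=2$ or $5/2$. The function $\rho$ is 1-Lipschitz and is maximal outside the unit ball. Hence $\mathbb E_x\rho(X_u)\le\rho(x)+C\sqrt u$ for all $x$ and $u\le1$. By Jensen's inequality,

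$$\mathbb E_x\int_0^{\delta(x)}\frac{du}{\delta(X_u)}\ge\Big(1+\frac{C\sqrt{\delta(x)}}{\rho(x)}\Big)^{-p}.$$

The right side is at least $c$, and for $d=2$ it is $1-o(1)$.

The intervals $[t,t+\delta(X_t))$ that start at the visited instants are disjoint and lie in $[m,m+1+\sup\delta]$. Summing over them with the strong Markov property gives, for $d=2$,

$$\mathbb EN_{m,k}\le(1+o(1))\int\frac f{\delta}=(1+o(1))\,2^{k+1}\lambda\int\frac f{\rho^2}.$$

Moreover,

$$\int f\rho^{-2}\le\big(f(0)+CJ^{-1/4}\big)(2\pi J+\pi)+J^{1/2}.$$

This proves the first claim. The conditional bounds follow in the same way from the bounded conditional densities. For $d\geq3$ we use that $|x|^{-5/2}$ is locally integrable. ■

■ **Proof of Lemma 2:** Drop the indices $m,k$. By (16),

$$\sup_x\,h^2\sum_{0\le j\le h^{-2}}P_{jh^2}|K_h|(x)\le Ch^2\Big(h^{-d}+\sum_{1\le j\le h^{-2}}(jh^2)^{-d/2}\Big)\le C\Gamma. \tag{5}$$

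Whether $t$ is skipped is known at time $t$. Expanding $Z^2$ and conditioning at the earlier of the two instants therefore gives $\bar{\mathbb E}Z^2\le C\Gamma\,\bar{\mathbb E}Z$.

After a visit to $x$, fewer than $\delta(x)/h^2$ points are skipped, all at lags in $[h^2,\delta(x))$. Thus

$$\bar{\mathbb E}Z\le\bar{\mathbb E}\sum_{t\text{ visited}}\delta(X_t)q(X_t),\qquad q(x)=\sup_{h^2\le u<\delta(x)}P_u|K_h|(x), \tag{6}$$

with $q(x)=0$ if $\delta(x)\le h^2$. Fix $x$ with $\delta(x)>h^2$, and write $\delta,\rho$ for $\delta(x),\rho(x)$. For large $n$, (4) implies $|x|\ge\rho\ge2h/\varepsilon$.

If $d\ge3$, then (16) gives

$$q(x)\le C\rho^{-d}\exp(-c2^k\rho^{-1/2})\le C\exp(-c'2^k).$$

The sum of the $\delta(X_t)$ in (6) is at most 2, and the claim follows.

Let $d=2$ and put $\lambda_k=2^k\lambda=\rho^2/(2\delta)$. To reach the support of $K_h$, the path must pass from the circle of radius $\rho$ to the circle of radius $\varepsilon\rho$. We bound the probability that this takes time at most $\delta$, starting from a point $z$ with $|z|=\rho$.

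On the disc of radius $3\rho$ about $z$ we have, for large $n$, $a\le(1+2\varepsilon)I$ and $\delta|b|\le\varepsilon\rho$. Apply the exponential martingale inequality to each coordinate. It shows that the path leaves this disc before time $\delta$ with probability at most $4e^{-\lambda_k}$. If the path reaches the inner circle without leaving the disc, the martingale part of its coordinate along $z$ falls by at least $(1-2\varepsilon)\rho$. This has probability at most

$$\exp\Big(-\frac{(1-2\varepsilon)^2\rho^2}{2(1+2\varepsilon)\delta}\Big)\le e^{-(1-6\varepsilon)\lambda_k}=J^{-(1+\varepsilon)2^k}.$$

From the inner circle, (16) gives $P_v|K_h|\le C(\varepsilon\rho)^{-2}$ for all $v\le1$. By the strong Markov property,

$$\delta\, q(x)\le C_\varepsilon\lambda_k^{-1}J^{-(1+\varepsilon)2^k}.$$

Now (6) and Lemma 1 give $\bar{\mathbb E}Z\le C_\varepsilon J^{1-(1+\varepsilon)2^k}\le C_\varepsilon J^{-\varepsilon2^k}$. ■

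■ **Proof of Lemma 3:** We have $\bar{\mathbb E}|\bar Y_m|\le C$, and (5) gives $\bar{\mathbb E}\bar Y_m^2\le C\Gamma$. The first claim follows from (18).

Let $d=2$. By (17), for $h^2\le u\le1$,

$$\mathbb E\,K_h(X_0)K_h(X_u)=\frac{\int K_hf}{2\pi u\sqrt{\det a(0)}}+O\big(h^2u^{-2}+u^{-1/2}\big).$$

Sum over pairs of grid points, and use $\int K_hf=f(0)+O(h^s)$. The diagonal contributes $O(1)$, and we obtain

$$\operatorname{Var}\bar Y_m=\frac{2f(0)J}{\pi\sqrt{\det a(0)}}+O(1).$$

Two adjacent blocks have at most $j$ pairs of points at lag $jh^2$, so their covariance is $O(1)$. By (18), the covariances of $\bar Y_m$ with all other blocks add up to $O(\sqrt J)$. ■

■ **Proof of Proposition 1:** The bias of (3) is $O(h^s)$. By Lemma 2, (18) and Minkowski's inequality, the standard deviation of $\tilde f-S^{-1}\sum_{m\le S}\bar Y_m$ is at most

$$C\sqrt{\frac{\Gamma}{\varepsilon S}}\ \sum_{k\ge0}2^k\sqrt{\eta_k}. \tag{7}$$

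The sum is bounded if $d\ge3$ and is $o(1)$ if $d=2$.

We truncate the final estimate to $[0,A]$, and return 0 if more than $n$ observations are requested. The loss is then bounded, so events of probability $O(n^{-3})$ can be neglected.

*Case $d\ge3$.* Take $\varepsilon=1/2$ and $S=\lfloor c_1n\rfloor$. By Lemma 1, the expected number of observations is at most

$$C\sum_{k\le 2j_0}2^kS_k\le C(S+\sqrt n),$$

which is less than $n/2$ for small $c_1$. Each block uses at most $\sqrt n$ observations. By (19), the budget is exceeded with probability $O(n^{-3})$. Lemma 3 and (7) now bound the risk by $C(h^{2s}+h^{2-d}/n)$, as required.

*Case $d=2$.* We first take a pilot sample. Observe $X_m$ and $X_{m+\tau}$ for $1\le m\le\sqrt n$, and let $\Delta_m=X_{m+\tau}-X_m$. Consider the bounded variables

$$\frac{\mathbf 1\{|X_m|\le r\}}{\pi r^2}\qquad\text{and}\qquad\frac{\mathbf 1\{|X_m|\le r,\ |\Delta_m|\le1\}}{\pi r^2\tau}\,\Delta_m\Delta_m^\top .$$

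As $r,\tau\to0$, their means tend to $f(0)$ and $f(0)a(0)$, uniformly on $\mathcal D$. Fix $r,\tau$ small in terms of $\varepsilon$. By (19), the empirical means yield $\hat a$ and $\hat\mu$ such that, with probability $1-O(n^{-3})$,

$$\|\hat a^{-1/2}a(0)\hat a^{-1/2}-I\|\le\varepsilon,\qquad\Big|\frac{f(0)\sqrt{\det\hat a}}{\hat\mu}-1\Big|\le\varepsilon. \tag{8}$$

Then wait for a time $\sqrt n$. By **C2**, up to a total variation error $O(n^{-3})$, the subsequent path is stationary and independent of the pilot sample.

Condition on a pilot sample that satisfies (8). The process $\hat a^{-1/2}X$ has the normalization assumed above. It satisfies **C1**–**C3** with other constants and a ball of another fixed radius. Its density at the origin is $f(0)\sqrt{\det\hat a}$. Apply (3) to this process with

$$S=\Big\lfloor\min\Big\{(1-\varepsilon)T,\ \frac{(1-5\varepsilon)n}{4\pi\hat\mu\lambda J}\Big\}\Big\rfloor,$$

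and divide the result by $\sqrt{\det\hat a}$.

The total time used is $S+O(\sqrt n)\le T$. By Lemma 1, the expected number of observations after the pilot is at most

$$(1+o(1))(1+\varepsilon)\,4\pi\hat\mu\lambda J\,\big((1+\varepsilon)S+2\sqrt n\big)\le(1-2\varepsilon)n.$$

By (19), the budget is again exceeded with probability $O(n^{-3})$.

The squared bias is $O(1/n)=o(J/S)$. By Lemma 3 and (7), the relative risk is at most

$$(1+o(1))\frac{2J}{\pi\mu_XS}\le(1+C\varepsilon)\max\Big\{\frac{2J}{\pi\mu_XT},\ \frac{8J^2\log J}{n}\Big\}.$$

It remains to note that $J\sim\log n/(2s)\sim\log T/(2s)$. ■

### 5.2 Lower bounds

The symbols $h,\rho,\lambda$ are redefined in this subsection.

**The submodel.** Let $U$ be smooth with bounded derivatives and $0\le U\le U(0)$. Consider

$$dX_t=\big(-\tfrac12X_t+\gamma\nabla U(X_t)\big)dt+dW_t,\qquad|\gamma|\le\gamma_0 .$$

The invariant density $f_\gamma$ is proportional to $\exp(2\gamma U(x)-|x|^2/2)$. Our choices will satisfy

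$$\gamma_0\|U\|_{C^s}\le c_0,\qquad\gamma_0U(0)\to0,\qquad\int U=o(U(0)), \tag{9}$$

with $c_0$ so small that $\|\gamma\nabla^2U\|\le1/4$.

The derivative of the stochastic flow at time $v$ then has norm at most $e^{-v/4}$. Bismut's formula [EL], with its weight placed on $[v-1,v]$, gives

$$|\nabla P^\gamma_v\phi|^2\le Ce^{-v/2}P^\gamma_v(\phi^2),\qquad v\ge1. \tag{10}$$

In particular $\|P_v^\gamma(x,\cdot)-P_v^\gamma(y,\cdot)\|_{TV}\le Ce^{-v/4}|x-y|$, which gives **C2**.

Fix $\mu'\in(\mu,2\mu]$ and speed up time by the factor $2\pi(\mu')^{2/d}$. The new process has $\mu_X\to\mu'$, so it belongs to $\mathcal D$ when $A\ge A_0$. This time change only multiplies the horizon by the same factor. We therefore compute on the original time scale.

**Information.** Let $M_t=\int_0^t\nabla U(X_u)\cdot dW_u$, and define

$$I_\gamma(x,t)=\mathbb E_x^\gamma\big[\,\mathbb E_x^\gamma(M_t\mid X_t)^2\,\big].$$

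Give the statistician a free observation at $t_0=0$, and put $\tau_i=t_{i+1}-t_i$.

By Girsanov's formula, the score of the whole path is $2(U(X_0)-\mathbb E^\gamma U(X_0))+M_T$. The score of the data is its conditional expectation. Since $\tau_i$ is determined by the earlier data, the Markov property splits this score into one martingale difference per step. The Fisher information is therefore

$$\mathcal I(\gamma)=4\operatorname{Var}^\gamma U(X_0)+\mathbb E^\gamma\sum_{i<n}I_\gamma(X_{t_i},\tau_i). \tag{11}$$

For the whole path, the last term is replaced by $T\int|\nabla U|^2f_\gamma$. The first term will be bounded for all our choices of $U$.

We have $\partial_\gamma f_\gamma(0)=2f_\gamma(0)(U(0)-\int Uf_\gamma)$. Apply the van Trees inequality [GL] with the squared cosine prior on $[-\gamma_0,\gamma_0]$. Together with (9), it gives

$$\sup_\gamma\mathbb E^\gamma\Big(\frac{\hat f}{f_\gamma(0)}-1\Big)^2\ge\frac{(4-o(1))\,U(0)^2}{\sup_\gamma\mathcal I(\gamma)+\pi^2\gamma_0^{-2}}. \tag{12}$$

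The first lemma says that an observation carries little information about the distant past.

**Lemma 4** *For $t\ge L\ge1$,*

$$\mathbb E_x^\gamma\big[\mathbb E_x^\gamma(M_{t-L}\mid X_t)^2\big]\le C\int_0^{t-L}e^{-(t-u)/4}P_u^\gamma|\nabla U|^2(x)\,du .$$

The next two lemmas concern $d=2$. Let $\psi_r(x)=\exp(-|x|^2/2r^2)$, fix $0<\varepsilon<1/(2s+1)$, and take

$$U=\int_h^H\psi_r\,\frac{dr}r,\qquad H=n^{-\varepsilon},\qquad h=n^{-(1-\varepsilon)/(2s)},\qquad\gamma_0=\frac{\log n}{\sqrt n}. \tag{13}$$

Then $U(0)=\log(H/h)$, $\|U\|_{C^s}\le Ch^{-s}$ and $\int U\le CH^2$, so (9) holds. Direct integration gives

$$|\nabla U(z)|=\frac{\psi_H(z)-\psi_h(z)}{|z|}\le\frac1{|z|\vee h},\qquad\int|\nabla U|^2\le\int\frac{\psi_H(z)-\psi_h(z)}{|z|^2}\,dz=2\pi U(0). \tag{14}$$

Put $\lambda=(1-\varepsilon)\log\log n$ and $\rho=|x|\vee h$. Call a step of duration $t$ from $x$ *risky* if

$$\frac{\rho^2}{2\lambda}<t<H.$$

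**Lemma 5** *Uniformly in $x$, $t$ and $|\gamma|\le\gamma_0$, we have $I_\gamma(x,t)\le C$. If the step is not risky, then $I_\gamma(x,t)\le(1+o(1))/(2\lambda)$.*

**Lemma 6** *For every sequential design and $|\gamma|\le\gamma_0$, the expected number of risky steps is at most $C_\varepsilon\lambda^2e^\lambda\,n/\log n$.*

■ **Proof of Lemma 4:** Let $\phi$ be smooth with compact support. Itô's formula gives

$$\mathbb E_x^\gamma[M_{t-L}\,\phi(X_t)]=\int_0^{t-L}\mathbb E_x^\gamma\big[\nabla U\cdot\nabla P^\gamma_{t-u}\phi\,(X_u)\big]\,du .$$

By (10), this is at most

$$C\|\phi(X_t)\|_2\int_0^{t-L}e^{-(t-u)/4}\big(P_u^\gamma|\nabla U|^2(x)\big)^{1/2}du.$$

Take the supremum over $\|\phi(X_t)\|_2\le1$ and apply the Cauchy–Schwarz inequality in $u$. ■

■ **Proof of Lemma 5:** In the first three steps $\gamma=0$. We write $I[G]$ for $I_0(x,t)$ with $U$ replaced by $G$. Its square root is a seminorm in $G$.

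*Step 1: a Hermite expansion.* Write $X_u=e^{-u/2}x+\omega_u\xi_u$, where $\omega_u^2=1-e^{-u}$ and $\xi_u$ is standard normal. The correlation of $\xi_u$ with $\xi_t$ is

$$\kappa=\kappa_u=e^{-(t-u)/2}\,\omega_u/\omega_t .$$

It increases from 0 to 1 on $[0,t]$, and $d\kappa/\kappa=du/(2\omega_u^2)$.

Let $(e_\alpha)$ be the orthonormal Hermite polynomials, and put $g_\alpha(u)=\mathbb E[G(X_u)e_\alpha(\xi_u)]$. We have $\mathbb E[e_\alpha(\xi_t)\mid X_u]=\kappa^{|\alpha|}e_\alpha(\xi_u)$. Itô's formula and Gaussian integration by parts give, for $\alpha\ne0$,

$$\mathbb E\Big[e_\alpha(\xi_t)\int_0^t\nabla G(X_u)\cdot dW_u\Big]=\int_0^t\frac{|\alpha|\kappa^{|\alpha|}}{\omega_u^2}\,g_\alpha(u)\,du=2\int_0^1g_\alpha(u)\,|\alpha|\kappa^{|\alpha|-1}d\kappa .$$

The measure $|\alpha|\kappa^{|\alpha|-1}d\kappa$ is a probability. Parseval's identity and Jensen's inequality yield

$$I[G]\le4\int_0^1\sum_{\alpha\neq0}|\alpha|\kappa^{|\alpha|-1}g_\alpha(u)^2\,d\kappa=4\int_0^1\omega_u^2\,\mathbb E\big[\nabla G(X_u)\cdot\nabla G(X_u')\big]\,d\kappa .$$

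Here $X'_u$ is a copy of $X_u$, jointly Gaussian with it, with correlation $\kappa$.

*Step 2: the small scales.* Suppose that $|\nabla G(z)|\le\psi_r(z)/|z|$. In the plane,

$$\mathbb E\big[\,|X_u'|^{-1}\mid X_u\big]\le\frac C{\omega_u\sqrt{1-\kappa^2}},\qquad\mathbb E|X_u|^{-3/2}\le C\omega_u^{-3/2}.$$

Step 1 and Hölder's inequality, with exponents $3/2$ and $3$, give

$$I[G]\le C\int_0^1\frac{(\mathbb E\psi_r(X_u))^{1/3}}{\sqrt{1-\kappa^2}}\,d\kappa,\qquad\mathbb E\psi_r(X_u)=\frac{r^2}{r^2+\omega_u^2}\exp\Big(-\frac{e^{-u}|x|^2}{2(r^2+\omega_u^2)}\Big).$$

Since $\omega_u\ge\kappa\omega_t$, we conclude that

$$I[G]\le C\min\{1,(r/\omega_t)^{2/3}\},\qquad\text{and}\qquad I[G]\le Ce^{-c|x|^2/t}\ \text{ if }r^2\le t\le1. \tag{15}$$

Take $G=U$ and $r=H$. Then $I_0\le C$ always, and $I_0\le CH^{1/3}$ when $t\ge H$.

*Step 3: short steps.* Let $t<H$ and $t\le\rho^2/(2\lambda)$. Split the integral (13) at $r_1=(\sqrt t\vee h)\wedge H$. This gives $U=U_1+U_2$, where $U_1$ contains the scales below $r_1$.

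If $U_1\ne0$, then $\sqrt t>h$, so $\rho=|x|$ and $r_1^2\le t$. By (15), $I[U_1]\le Ce^{-c\lambda}$.

As in (14), $|\nabla U_2(z)|\le(|z|\vee h\vee\sqrt t)^{-1}$. For $u\le t$, the event $|X_u-x|>\lambda^{-1/4}\rho$ has probability at most $e^{-c\sqrt\lambda}$. Hence

$$I[U_2]\le\int_0^t\mathbb E|\nabla U_2(X_u)|^2du\le\frac{t}{(1-\lambda^{-1/4})^2\rho^2}+e^{-c\sqrt\lambda}\le\frac{1+o(1)}{2\lambda}.$$

This proves the lemma for $\gamma=0$.

*Step 4: general $\gamma$.* Put $L=\log^2n$, and first let $t\le L$. By (14) and (16),

$$\sup_x\int_0^LP_u^\gamma|\nabla U|^2(x)\,du\le C\int_0^L\min\{h^{-2},(1+u^{-1})\log n\}\,du\le C\log^3n.$$

By the Markov property and Burkholder's inequality, every fixed moment of $\langle M\rangle_t$ and of $M_t$ is then bounded by a power of $\log n$.

On path space, write $M^\gamma=M^0-\gamma\langle M\rangle_t$ for the score, and $D=d\mathbb P_x^\gamma/d\mathbb P_x^0$ for the density on $[0,t]$. We have $\|\gamma\nabla U\|_\infty\sqrt L\le n^{-1/4}\log^2n$. So $D^{\pm1}-1$ is $O(n^{-1/5})$ in every fixed $L^p$, under both laws.

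Let $g=\mathbb E^\gamma_x(M^\gamma\mid X_t)$. Hölder's inequality now gives

$$I_\gamma=\mathbb E^0_x[DM^\gamma g]=\mathbb E^0_x[M^0g]+O(n^{-1/6}),\qquad\mathbb E_x^0\,g^2=I_\gamma+O(n^{-1/6}).$$

Since $g$ is a function of $X_t$, we have $2\,\mathbb E_x^0[M^0g]\le I_0+\mathbb E_x^0\,g^2$. Therefore $I_\gamma\le I_0+O(n^{-1/6})$.

For $t>L$, split $M_t$ at time $t-L$. Use Lemma 4 for the first part, and condition additionally on $X_{t-L}$ for the second. This gives

$$I_\gamma(x,t)\le Ch^{-2}e^{-L/4}+2\sup_yI_\gamma(y,L)=o(1/\lambda).\qquad■$$

■ **Proof of Lemma 6:** We construct a nonnegative potential whose mean grows very little at any step, and which is reduced by each risky step. Put $\ell=\log(1/H)=\varepsilon\log n$, and define

$$w(u)=\min\Big\{1,\frac{2\log(1/u)}\ell\Big\}\mathbf 1\{h^2\le u\le1\},\qquad\Psi(x)=\int w(u)\,p^0_u(x,0)\,du,$$

where

$$p_u^0(x,0)=\frac1{2\pi(1-e^{-u})}\exp\Big(-\frac{|x|^2}{2(e^u-1)}\Big)\ge\frac{e^{-|x|^2/2u}}{2\pi u}.$$

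Then $0\le\Psi\le C\log n$ and $\int\Psi=\int w(u)e^udu\le C/\ell$. It follows that $\mathbb E^\gamma\Psi(X_0)\le C/\ell$. By (16), also $P_t^\gamma\Psi\le C/\ell$ for $t\ge1$.

Let $t\le1$. The semigroup property gives

$$P_t^0\Psi(x)-\Psi(x)=\int_{h^2}^1\big(w(v)-w(v+t)\big)\,p^0_{v+t}(x,0)\,dv-\int_{h^2}^{h^2+t}w(u)\,p^0_u(x,0)\,du .$$

The first integral is at most

$$\frac C\ell\int_0^\infty\frac{\log(1+t/v)}{v+t}\,dv=\frac{C'}\ell,$$

where $C'$ does not depend on $t$, by scaling.

Suppose that the step is risky. Then $h^2+t\le\sqrt H$, so $w=1$ in the second integral. Restrict that integral to

$$\Big(1-\frac1\lambda\Big)\frac{\rho^2}{2\lambda}\le u-h^2\le\frac{\rho^2}{2\lambda}.$$

This interval has length $\rho^2/(2\lambda^2)$. On it we have $u\le2\rho^2$ and $|x|^2/(2u)\le\lambda+2$. The second integral is thus at least $c\lambda^{-2}e^{-\lambda}$.

Finally, for $t\le1$, the estimate of $D$ in Step 4 above gives

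$$|P_t^\gamma\Psi-P_t^0\Psi|\le\|\Psi\|_\infty\,\mathbb E_x^0|D-1|=O(n^{-1/6}).$$

We have proved that, for all $x$ and $t$,

$$P_t^\gamma\Psi(x)-\Psi(x)\le\frac C\ell-c\lambda^{-2}e^{-\lambda}\,\mathbf 1\{\text{the step is risky}\}.$$

Apply this at $(X_{t_i},\tau_i)$, take expectations, and sum over $i<n$. The left side telescopes, and $\Psi\ge0$ gives the result. ■

■ **Proof of Proposition 2:** *Case $d=2$.* By (11) and Lemmas 5 and 6, every sequential design, on any horizon, satisfies

$$\mathcal I(\gamma)\le(1+o(1))\frac n{2\lambda}+C_\varepsilon\frac{\lambda^2n}{(\log n)^{\varepsilon}}=(1+o(1))\frac n{2\lambda}.$$

Also $\gamma_0^{-2}=o(n/\lambda)$. By (12), the risk is at least

$$(1-o(1))\,\frac{8\lambda\,U(0)^2}{n},\qquad U(0)=\Big(\frac{1-\varepsilon}{2s}-\varepsilon\Big)\log n .$$

Letting $\varepsilon\to0$ gives the bound in $n$.

For the whole path, use (13) with $T$ in place of $n$. The horizon on the original time scale is $2\pi\mu'T$, and $\sup f_\gamma\le(1+o(1))/(2\pi)$. By (14), the information is at most $(1+o(1))\,2\pi\mu'T\,U(0)$. So (12) gives the lower bound

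$$(1-o(1))\,\frac{2U(0)}{\pi\mu'T}.$$

Let $\varepsilon\to0$ and $\mu'\downarrow\mu$.

*Case $d\ge3$.* Take $U=\psi_h$ and $\gamma_0=ch^s$, so that (9) holds and $\int|\nabla U|^2=Ch^{d-2}$. The whole path has information at most $C(1+Th^{d-2})$. With $h=T^{-1/(2s+d-2)}$, (12) gives the bound in $T$.

For a sequential design, use Lemma 4 with $L=1$, and the Itô isometry on the last unit of time. This gives

$$I_\gamma(x,t)\le C\int_0^te^{-(t-u)/4}P_u^\gamma|\nabla U|^2(x)\,du.$$

Let $\nu(u)$ be the first observation time after $u$, with $\nu(u)=\infty$ if there is none. Put $\chi_u=e^{-(\nu(u)-u)/4}$. Then

$$\mathcal I(\gamma)\le C+C\,\mathbb E^\gamma\int_0^\infty\chi_u\,|\nabla U(X_u)|^2\,du .$$

The variable $\chi_u$ is known at time $u$. It satisfies $\chi_u\le e^{1/4}\chi_{u-1}$ and $\int\chi_u\,du\le4n$. For $u\geq1$, condition at time $u-1$ and use $p_1^\gamma\le C$. For $u<1$, use $f_\gamma\le C$. We obtain

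$$\mathcal I(\gamma)\le C(1+nh^{d-2}).$$

With $h=n^{-1/(2s+d-2)}$, (12) gives the bound in $n$. ■

## 6 Appendix: Transition Densities and Mixing

**Gaussian bounds.** Under **C1**, by [MPZ, Theorem 1.2 and Remark 1.3], $p_u$ is continuous and

$$p_u(x,y)\le Cu^{-d/2}\exp\big(-c|\vartheta_u(x)-y|^2/u\big),\qquad 0<u\le1,$$

where $\vartheta$ is the flow of $b$. If $|y|\le1$, then $|\vartheta_u(x)-y|\ge c|x-\vartheta_{-u}(y)|\ge c|x-y|-Cu$. Together with the Chapman–Kolmogorov equation, this gives

$$p_u\le C(u\wedge1)^{-d/2},\qquad p_u(x,y)\le Cu^{-d/2}e^{-c|x-y|^2/u}\quad(|y|\le1,\ u\le1). \tag{16}$$

**Small times.** Let $d=2$ and $|y|\le1$, and let $\varphi_u$ be the $N(0,u\,a(y))$ density. Then

$$|p_u(x,y)-\varphi_u(x-y)|\le Cu^{-1/2},\qquad u\le1. \tag{17}$$

This is the first step of the parametrix method. Apply Itô's formula to $\varphi_{w}(X_v-y)$, where $w=u+\eta-v$ and $0\le v\le u$. By **C1**, its drift is bounded by $Cw^{-3/2}\exp(-c|X_v-y|^2/w)$. For $v\le u/2$ this is at most $Cu^{-3/2}$. For $v\ge u/2$ its mean is at most $Cu^{-1}w^{-1/2}$, by (16). Integrate in $v$ and let $\eta\to0$.

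**Covariances.** Let $G_m$ be a fixed functional of the path on $[m,m+1]$. Condition **C2** implies

$$\Big\|P_t\phi-\int\phi f\Big\|_{L^2(f)}\le2\sqrt{\beta(t)}\,\|\phi\|_\infty.$$

Apply this to $\phi(x)=\mathbb E[G_{m+j}\mid X_{m+j-1}=x]$, with $t=j-2$ and $j\ge2$. We obtain

$$|\operatorname{Cov}(G_m,G_{m+j})|\le Ce^{-cj}\|G_m\|_2\,\bar{\mathbb E}|G_m|,\qquad\text{hence}\qquad\operatorname{Var}\sum_{m=1}^SG_m\le CS\,\bar{\mathbb E}G_1^2. \tag{18}$$

**Concentration.** Let $G_m\in[0,Q]$, for $m\le n$, be arbitrary functionals of the respective blocks. Let $\Sigma\ge\sum_m\mathbb EG_m$ and $0<\varepsilon\le1$. Then

$$\mathbb P\Big(\Big|\sum_m(G_m-\mathbb EG_m)\Big|>\varepsilon\Sigma\Big)\le4\exp\Big(-\frac{c\,\varepsilon^2\Sigma}{Q\log^2n}\Big)+Cn^{-3}. \tag{19}$$

Indeed, form groups of $\lceil\log^2n\rceil$ consecutive blocks. By Berbee's coupling [Be], the odd groups can be replaced by independent ones outside an event of probability at most $n\beta(\log^2n)$. The same holds for the even groups. Bernstein's inequality applied to each family gives (19).
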